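\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assu}{Assumption}
\newcommand{\A}{\bm{A}} \newcommand{\B}{\bm{B}} \newcommand{\D}{\bm{D}}
\newcommand{\F}{\bm{F}} \newcommand{\G}{\bm{G}} \newcommand{\bH}{\bm{H}}
\newcommand{\I}{\bm{I}} \newcommand{\M}{\bm{M}} \newcommand{\bP}{\bm{P}}
\newcommand{\bS}{\bm{S}} \newcommand{\U}{\bm{U}} \newcommand{\W}{\bm{W}}
\newcommand{\X}{\bm{X}} \newcommand{\Z}{\bm{Z}} \newcommand{\Del}{\bm{\Delta}}
\newcommand{\ba}{\bm{a}} \newcommand{\bb}{\bm{b}} \newcommand{\f}{\bm{f}}
\newcommand{\h}{\bm{h}} \newcommand{\bu}{\bm{u}} \newcommand{\bv}{\bm{v}}
\newcommand{\w}{\bm{w}} \newcommand{\x}{\bm{x}} \newcommand{\y}{\bm{y}}
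\newcommand{\z}{\bm{z}} \newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\bxi}{\bm{\xi}} \newcommand{\bchi}{\bm{\chi}}
\newcommand{\E}{\mathbb{E}} \newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}} \newcommand{\eps}{\epsilon}
\newcommand{\SD}{\mathrm{SD}_2} \newcommand{\NSR}{\mathrm{NSR}}

\begin{document}
\title{A Short Proof of the AltGDmin Guarantee for\\ Noisy Low Rank Column-wise Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the guarantee of Singh and Vaswani for the AltGDmin algorithm in noisy low rank column-wise sensing. After a suitable conditioning, the error in each of the algorithm's three steps is exactly a matrix with independent Gaussian columns, and one elementary lemma bounds all three. The argument also shows that the number of samples needed to recover the column span is linear in the rank, where the earlier bound was quadratic. The Frobenius norm part of the original statement can fail when there are far more columns than rows; we prove it in a form that holds for all dimensions.
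\end{abstract}

\section{Introduction}
Alternating gradient descent (GD) and minimization, or AltGDmin \cite{NV}, recovers a low rank matrix from a few linear measurements of each column. This problem is called low rank column-wise sensing (LRCS). Singh and Vaswani \cite{SV} gave a sample complexity guarantee for AltGDmin with noisy measurements. This letter gives a simpler proof of it.

\subsection{Noisy LRCS Problem Setting}
Let $\X^*=[\x_1^*,\dots,\x_q^*]$ be an unknown $n\times q$ matrix of rank $r$. We observe
\[
\y_k=\A_k\x_k^*+\bv_k\in\R^m,\qquad k\in[q].
\]
The known matrices $\A_k$ have $\N(0,1)$ entries, the noise vectors $\bv_k$ have $\N(0,\sigma_v^2)$ entries, and all these entries are independent. Let $\sigma_1^*\ge\dots\ge\sigma_r^*$ be the nonzero singular values of $\X^*$, and let $\U^*\in\R^{n\times r}$ hold its left singular vectors. The condition number and the noise-to-signal ratio are
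\[
\kappa:=\sigma_1^*/\sigma_r^*,\qquad \NSR:=q\sigma_v^2/\sigma_r^{*2}.
\]
We make the same assumption as \cite{SV} throughout.
\begin{assu}[Incoherence]\label{incoh}
For some $\mu\ge1$, every column satisfies $\|\x_k^*\|\le\mu\sqrt{r/q}\,\sigma_1^*$.
\end{assu}

\subsubsection{Notation}
The Euclidean and operator norms are written $\|\cdot\|$, and $\M^\dagger=(\M^\top\M)^{-1}\M^\top$. The $i$-th row of $\A_k$ is $\ba_{ki}^\top$. Columns of other matrices carry the matching lower case letter. For $n\times r$ matrices with orthonormal columns,
\[
\SD(\U_1,\U_2):=\|(\I-\U_1\U_1^\top)\U_2\|=\big(1-\sigma_{\min}^2(\U_1^\top\U_2)\big)^{1/2},
\]
which is symmetric in its arguments. The positive numerical constants $c,C$ may change from line to line.

\subsection{Contribution}
The proof in \cite{SV} compares each random quantity with its unconditional mean. Including the lemmas that it imports from \cite{NV,V24}, it uses eight concentration bounds with epsilon-nets, a separate analysis of the truncation threshold, and Wedin's theorem. We instead identify the exact conditional law of each step.
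\begin{itemize}
\item The initialization and the gradient both multiply a function of the responses by $\A_k^\top$. Given the responses, the result is a multiple of the signal plus a Gaussian vector. Noise and truncation affect only scalar coefficients.
\item The least squares error is an isotropic Gaussian vector divided by an independent scalar.
\end{itemize}
One lemma on Gaussian matrices then handles all three steps; see Table~\ref{tab}. The only concentration result we import is the scalar Bernstein inequality. The proof also gives more: the iterations converge from subspace distance $1/2$, where \cite{SV,V24} require $c/(\sqrt r\kappa^2)$.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs.}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Step} & \textbf{Proof in \cite{SV}, with its imported lemmas} & \textbf{This proof}\\ \hline
Least squares & three net bounds, then a lower bound on $\sigma_{\min}(\B)$ & exact law (Lemma \ref{ls})\\ \hline
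Gradient & two net bounds, one for the signal and one for the noise & exact law (Lemma \ref{back})\\ \hline
Initialization & truncated mean, three net bounds, Wedin's theorem & Lemma \ref{back} again, Weyl's inequality\\ \hline
Threshold $\alpha$ & concentration, conditioning on $\alpha$, removing the conditioning & one inequality, \eqref{alpha}\\ \hline
Epsilon-nets & eight separate bounds & one lemma (Lemma \ref{conc})\\ \hline
\end{tabular}
\end{table}

\subsection{Related Work}
AltGDmin is due to Nayer and Vaswani \cite{NV}. Closely related algorithms were developed for multi-task learning in \cite{Collins,Thek}. The simplest earlier analysis we know is Vaswani's noise-free proof \cite{V24}; see also the survey \cite{V25}. That proof uses four net bounds, and \cite{SV} extends it to noisy data. We keep its last step, which projects the update away from $\U^*$ and divides by the smallest singular value, much as for the noisy power method \cite{HP}.

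The probabilistic ideas that we combine are also known. Splitting a Gaussian measurement vector into a part tied to the response and an independent part is standard; see, e.g., \cite{PVY}. The resulting conditional mean is used in \cite{SV} to compute the expected initialization matrix. The law in Lemma~\ref{ls} is the classical multivariate $t$ law of regression coefficients \cite{Ksh}. Discarding the isotropic part of a noise Gram matrix is a device used in \cite{CZ}. Precise one-step descriptions of a sample-split algorithm with Gaussian data are obtained, for rank one sensing, in \cite{CLP}.

Sample complexity linear in $r$ is already known for other methods. These include the spectral estimator of \cite{Niu} and, under an isometry assumption that requires $m\ge n$, the gradient method of \cite{Ding}.

\section{AltGDmin algorithm}
AltGDmin seeks $\U\in\R^{n\times r}$ and $\B\in\R^{r\times q}$ that make $\sum_k\|\y_k-\A_k\U\bb_k\|^2$ small. From a spectral starting point, it alternates exact least squares for $\B$ with one gradient step for $\U$. Algorithm~\ref{alg} is the version studied in \cite{SV}. We write $p=m/(2T+1)$ for the number of rows in one batch.

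\begin{algorithm}[h]
\caption{AltGDmin. In each line, $\y_k$ and $\A_k$ refer to the batch named there.}\label{alg}
\begin{algorithmic}[1]
\STATE Split the rows of each $(\y_k,\A_k)$ into batches $0,1,\dots,2T$ of size $p$.
\STATE Batch $0$: let $\alpha=9\kappa^2\mu^2\sum_k\|\y_k\|^2/(pq)$, and let $\X_0$ have columns $\frac1p\sum_{i:\,y_{ki}^2\le\alpha}y_{ki}\ba_{ki}$.
\STATE Let $\U_0$ hold the top $r$ left singular vectors of $\X_0$.
\FOR{$t=1,\dots,T$}
\STATE Batch $t$: with $\U=\U_{t-1}$, let $\bb_k=(\A_k\U)^\dagger\y_k$ for each $k$, and let $\X_t=\U\B$.
\STATE Batch $T+t$: let $\hat{\U}=\U+\frac{\eta}{p}\sum_k\A_k^\top(\y_k-\A_k\U\bb_k)\bb_k^\top$.
\STATE Let $\U_t$ be the orthonormal factor in the QR decomposition of $\hat{\U}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The following is the main result of \cite[Corollary 2.1]{SV}, with two corrections that we explain in the Discussion.

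\begin{cor}\label{main}
There is a numerical constant $C$ for which the following holds. Let $0<\eps<1$ and $L=\log(1/\eps)$. Run Algorithm~\ref{alg} with $\eta=c_\eta/\sigma_1^{*2}$ for $T=C_T\kappa^2L$ iterations, where $0<c_\eta\le1/2$ and $C_T\ge8/c_\eta$. Put $K=C\,C_T$. Suppose that
\begin{align}
mq&\ge K\kappa^6\mu^2nr\max\Big(\kappa^2r,\ L,\ \frac{\NSR}{\eps^2}L,\ \NSR\Big),\label{ha}\\
m&\ge K\max(\log q,r)\,L\,\max\Big(1,\frac{\NSR}{\eps^2r}\Big),\label{hb}
\end{align}
and that each batch has $p\ge C\max(\log q,r)$ rows. Then, with probability (w.p.) at least $1-(T+1)n^{-10}$,
\begin{equation}\label{concl}
\SD(\U_T,\U^*)\le\eps,\qquad \|\X_T-\X^*\|\le\eps\|\X^*\|,\qquad
\|\X_T-\X^*\|_F\le\eps\|\X^*\|+C\sigma_v\sqrt{qr/p}.
\end{equation}
On the same event, $\|\X_T-\X^*\|_F\le1.4\,\eps\|\X^*\|$ if $q\le n$, or if \eqref{ha} holds with $n+q$ in place of $n$.
\end{cor}

Appendix~\ref{appA} deduces this from two theorems. To state them, define
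\[
\eps_s:=\kappa^2\mu\sqrt{\frac{nr}{pq}},\qquad \eps_v:=\kappa\sqrt{\frac{n\,\NSR}{pq}},\qquad \gamma:=\frac{c_\eta}{4\kappa^2}.
\]
In both theorems $C_1$ is a numerical constant. Both assume that, for a small enough numerical constant $c_0$,
\begin{equation}\label{H}
\eps_s+\eps_v\le c_0\qquad\text{and}\qquad r+\log q+\NSR/\kappa^2\le c_0\,p .
\end{equation}

\begin{theorem}[Initialization]\label{init}
Under \eqref{H}, $\SD(\U_0,\U^*)\le C_1(\eps_s+\eps_v)$ w.p. at least $1-n^{-10}$.
\end{theorem}

\begin{theorem}[GD]\label{gd}
Assume \eqref{H}, and let $\eta=c_\eta/\sigma_1^{*2}$ with $0<c_\eta\le1/2$. Start an iteration from a fixed $\U$ with $\delta:=\SD(\U,\U^*)\le1/2$, and call its outputs $\B$ and $\U^+$. Then, w.p. at least $1-n^{-10}$,
\[
\SD(\U^+,\U^*)\le(1-\gamma)\delta+C_1\gamma\eps_v,\qquad
\|\U\B-\X^*\|\le C_1\big((\delta+\eps_v)\sigma_1^*+\sigma_v\sqrt{q/p}\big).
\]
\end{theorem}

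\subsubsection{Discussion}
Conditions \eqref{ha} and \eqref{hb} are those of \cite{SV}. The first correction is that we state the batch size condition $p\ge C\max(\log q,r)$. It is a hypothesis of \cite[Theorem 2.3]{SV}, from which the corollary is derived there. It follows from \eqref{hb} if the constant absorbs the factor $\kappa^2$ in $T$, as it does in that derivation. It is also automatic, for $\eps\le1/e$, if the $m$ of \cite{SV} is read as the batch size. Without some such condition, a batch could have fewer than $r$ rows and the least squares step would be undefined.

The second correction concerns the bound $\|\X_T-\X^*\|_F\le1.4\,\eps\|\X^*\|$. Corollary~\ref{main} gives it whenever $q=O(n)$, which includes the regime $n\approx q$ assumed in \cite[Table I]{SV}. The statement in \cite{SV} has no restriction on $q$, and in that generality the bound is false. Appendix~\ref{appB} gives a counterexample and shows that the last term in \eqref{concl} is necessary. The subspace bound holds for all $q$.

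Finally, \eqref{ha} is more than the subspace bound needs. By \eqref{rate} in Appendix~\ref{appA}, $\SD(\U_T,\U^*)\le\eps$ already holds when
\[
mq\ge K\kappa^4n\Big(\kappa^2\mu^2r+\frac{\NSR}{\eps^2}\Big)L\qquad\text{and}\qquad m\ge K\big(\kappa^2(r+\log q)+\NSR\big)L .
\]

\section{Proofs}
Dividing the responses by $\sigma_1^*$ leaves the iterates $\U_t$ unchanged, so from now on
\[
\sigma_1^*=1,\qquad \sigma_r^*=1/\kappa,\qquad \eta=c_\eta,\qquad q\sigma_v^2=\NSR/\kappa^2 .
\]
We assume \eqref{H}. The constants $c,C,C_1$ in this section do not depend on $c_0$, which is chosen last. We use two textbook tools \cite[Theorem 2.8.2, Corollary 4.2.13, Section 4.4.1]{Ver}.
\begin{itemize}
\item \emph{Bernstein's inequality.} If the $Z_i$ are independent and centered, with sub-exponential norms at most a numerical constant, then $\Pr(|\sum_ia_iZ_i|>t)\le2\exp\big(-c\min(t^2/\sum_ia_i^2,\ t/\max_i|a_i|)\big)$.
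\item \emph{Nets.} The unit sphere of $\R^d$ has a $1/4$-net of size at most $9^d$. With $\bu,\z$ ranging over such nets, $\|\M\|\le2\max\bu^\top\M\z$, and $\|\M\|\le2\max|\bu^\top\M\bu|$ for symmetric $\M$.
\end{itemize}

\subsection{Gaussian preliminaries}
Call $\bzeta\in\R^\ell$ \emph{typical} if $\sum_{i:\,|\zeta_i|\le2}\zeta_i^2\ge\ell/2$ and $\|\bzeta\|^2\le3\ell/2$.

\begin{fact}\label{typ}
Any $3q$ standard Gaussian vectors of lengths at least $p/2$ are all typical w.p. at least $1-n^{-10}/2$.
\end{fact}
\begin{proof}
A standard Gaussian scalar has $\E[\zeta^2\mathbf 1_{|\zeta|\le2}]>0.7$. By Bernstein's inequality, the failure probability is at most $Cqe^{-cp}$. This suffices, since \eqref{H} gives $1+\log q\le c_0p$ and $\log n\le\log q+n/q\le2c_0p$.
\end{proof}

The next lemma describes both the initialization and the gradient.

\begin{lemma}\label{back}
Fix any $\X\in\R^{n\times q}$. For one batch, write $\y_k=\A_k\x_k+\bv_k=\omega_k\bzeta_k$, where $\omega_k^2=\|\x_k\|^2+\sigma_v^2$ and the $\bzeta_k\sim\N(0,\I_p)$ are independent. Let $J_1,\dots,J_q\subseteq[p]$ be sets determined by $\bzeta_1,\dots,\bzeta_q$. Then the matrix with columns $\frac1p\sum_{i\in J_k}y_{ki}\ba_{ki}$ equals $\X\D+\W$, where
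\[
\D=\mathrm{diag}(d_k),\qquad d_k=\frac1p\sum_{i\in J_k}\zeta_{ki}^2 .
\]
Given $\bzeta_1,\dots,\bzeta_q$, the columns of $\W$ are independent, and $\w_k\sim\N\big(0,\frac{d_k}{p}(\omega_k^2\I-\x_k\x_k^\top)\big)$.
\end{lemma}
\begin{proof}
(If $\omega_k=0$, take $\bzeta_k$ independent of everything else.) The vector $\tilde{\ba}_{ki}=\omega_k\ba_{ki}-\zeta_{ki}\x_k$ has covariance $\omega_k^2\I-\x_k\x_k^\top$. It is jointly Gaussian with $\zeta_{ki}$ and uncorrelated with it, so the two are independent. Different pairs $(k,i)$ are independent as well. Now sum the identity $y_{ki}\ba_{ki}=\zeta_{ki}^2\x_k+\zeta_{ki}\tilde{\ba}_{ki}$ over $i\in J_k$.
\end{proof}

All our Gaussian matrices obey the same variance bound. For $\delta\in[0,1]$, put
\[
\tau_k^2:=\frac{\delta^2\|\x_k^*\|^2+\sigma_v^2}{p},\qquad \rho^2:=n\max_k\tau_k^2,\qquad \nu^2:=\rho^2+\sum_k\tau_k^2 .
\]
Assumption~\ref{incoh}, the bound $\|\X^*\|_F^2\le r$, and \eqref{H} give
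\begin{equation}\label{rho}
\rho\le\frac{\eps_s\delta+\eps_v}{\kappa^2},\qquad \nu^2\le\rho^2+\frac{\delta^2r+q\sigma_v^2}{p}\le2c_0 .
\end{equation}

\begin{lemma}\label{conc}
Let $\W$ and $\M$ each have $q$ columns and at most $n$ rows. Suppose that $\M$ is fixed and that the columns of $\W$ are independent centered Gaussian vectors with $\|\mathrm{Cov}(\w_k)\|\le12\tau_k^2$. Then, w.p. at least $1-n^{-10}/4$,
\[
\|\W\M^\top\|\le C\rho\|\M\|,\qquad \|\W\W^\top-\E\W\W^\top\|\le C\rho\nu,\qquad \|\W\|\le C\nu .
\]
\end{lemma}
\begin{proof}
Fix unit vectors $\bu,\z$ and $t\ge1$. The scalar $\bu^\top\W\M^\top\z$ is centered Gaussian with variance at most $12\rho^2\|\M\|^2/n$, so it exceeds $t\rho\|\M\|$ w.p. at most $e^{-ctn}$. Next, $\bu^\top(\W\W^\top-\E\W\W^\top)\bu=\sum_ka_k(Z_k^2-1)$, where the $Z_k$ are independent standard Gaussians and $0\le a_k\le12\tau_k^2$. Here $\sum_ka_k^2\le144\rho^2\nu^2/n$ and $\max_ka_k\le12\rho\nu/n$. By Bernstein's inequality, the sum exceeds $t\rho\nu$ in absolute value w.p. at most $2e^{-ctn}$. For a large constant $t$, a union bound over at most $81^n$ pairs of net points gives the first two claims. The third follows from the second, since $\|\E\W\W^\top\|\le12\nu^2$ and $\rho\le\nu$.
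\end{proof}

\subsection{Proof for the GD step, Theorem \ref{gd}}
Write $\X^*=\U\G+\bH$, where $\G=\U^\top\X^*$ and $\bH=(\I-\U\U^\top)\X^*$. Since $\SD(\U,\U^*)=\delta\le1/2$,
\begin{equation}\label{geom}
\|\bH\|\le\delta,\qquad s_k^2:=\|\h_k\|^2+\sigma_v^2\le p\tau_k^2,\qquad \frac{3}{4\kappa^2}\I\preceq\G\G^\top\preceq\I .
\end{equation}

\subsubsection{The minimization step for $\B$}
Let $\F=\B-\G$.

\begin{lemma}\label{ls}
The columns of $\F$ are independent, and $\f_k$ has the law of $s_k\bxi_k/\|\bchi_k\|$, where $\bxi_k\sim\N(0,\I_r)$ and $\bchi_k\sim\N(0,\I_{p-r+1})$ are independent.
\end{lemma}
\begin{proof}
Different columns use independent data. The $p\times r$ matrix $\Z=\A_k\U$ is standard Gaussian, and $\f_k=\Z^\dagger(\A_k\h_k+\bv_k)$. The vector in parentheses is $\N(0,s_k^2\I)$, and it is independent of $\Z$ because $\U^\top\h_k=0$. The law of $\Z$ is invariant under orthogonal maps on the right, so the law of $\f_k$ is orthogonally invariant.

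The first row of $\Z^\dagger$ is $\z^\top/\|\z\|^2$, where $\z$ is the component of the first column of $\Z$ orthogonal to the other $r-1$ columns. Given $\Z$, the first entry of $\f_k$ is therefore $\N(0,s_k^2/\|\z\|^2)$, and $\|\z\|$ has the law of $\|\bchi_k\|$. Two orthogonally invariant laws with the same first marginal have the same characteristic function.
\end{proof}

The iteration uses its first batch only through $\F$. We may therefore take $\f_k=s_k\bxi_k/\|\bchi_k\|$, with all the $\bxi_k,\bchi_k$ independent of each other and of the second batch.

\subsubsection{The GD step for $\U$}
In the second batch, the residual $\y_k-\A_k\U\bb_k=\A_k(\h_k-\U\f_k)+\bv_k$ is a noisy measurement of $\h_k-\U\f_k$. Condition on the $\bxi_k,\bchi_k$ and apply Lemma~\ref{back} with $\X=\bH-\U\F$ and $J_k=[p]$. Here $\omega_k^2=s_k^2+\|\f_k\|^2$, and
\[
\hat{\U}=\U+\eta\big((\bH-\U\F)\D+\W\big)(\G+\F)^\top .
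\]
The conditional law of the $\bzeta_k$ does not depend on the $\bxi_k,\bchi_k$, so all three families are independent. Set $\lambda=\sum_kd_ks_k^2/\|\bchi_k\|^2$ and expand the product:
\begin{align}
\hat{\U}&=(1-\eta\lambda)\U+\eta\bH\D\G^\top+\eta\Del,\label{upd}\\
\Del&:=\bH\D\F^\top-\U\F\D\G^\top-\U(\F\D\F^\top-\lambda\I)+\W\B^\top.\notag
\end{align}

\begin{lemma}\label{err}
W.p. at least $1-n^{-10}$, we have $\frac12\I\preceq\D\preceq\frac32\I$, $\ 0\le\lambda\le\frac12$, $\ \|\F\|\le C\nu$, and $\|\Del\|\le C\rho$.
\end{lemma}
\begin{proof}
Apply Fact~\ref{typ} to the $\bzeta_k$, the $\bchi_k$, and the $\bxi_k$ extended to length $p$ by extra Gaussian entries. Outside an event of probability $n^{-10}/2$, for all $k$,
\[
\text{(i)}\ \ \tfrac12\le d_k\le\tfrac32\ \text{ and }\ \|\bchi_k\|^2\ge p/4,\qquad\qquad \text{(ii)}\ \ \|\bxi_k\|^2\le3p/2 .
\]

First condition only on values of the $\bzeta_k,\bchi_k$ that satisfy (i). The columns of $\F\D^{1/2}$ are then independent and centered Gaussian, with covariances $d_ks_k^2\|\bchi_k\|^{-2}\I\preceq6\tau_k^2\I$. So $\F\D\F^\top$ has mean $\lambda\I$, and $\lambda\le6\nu^2\le1/2$. Lemma~\ref{conc}, applied to $\F\D^{1/2}$ with $\M=\X^*\D^{1/2}$, gives
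\[
\|\F\D\X^{*\top}\|\le C\rho,\qquad \|\F\D\F^\top-\lambda\I\|\le C\rho,\qquad \|\F\|\le C\nu .
\]
Both $\G$ and $\bH$ are $\X^*$ multiplied on the left by a matrix of norm at most one. Hence the first three terms of $\Del$ have norm at most $C\rho$. Also $\|\B\|\le1+\|\F\|\le C$.

Now condition also on values of the $\bxi_k$ that satisfy (ii). Then $\|\f_k\|^2\le6s_k^2$, so $\|\mathrm{Cov}(\w_k)\|\le d_k\omega_k^2/p\le12\tau_k^2$. Lemma~\ref{conc} with $\M=\B$ gives $\|\W\B^\top\|\le C\rho\|\B\|$. The three failure probabilities add up to at most $n^{-10}$.
\end{proof}

\subsubsection{Proof of Theorem \ref{gd}}
Work on the event of Lemma~\ref{err}. Put $\theta=\eta/(1-\eta\lambda)$, so that $\eta\le\theta\le4\eta/3\le2/3$. Let $\tilde{\U}=\hat{\U}/(1-\eta\lambda)$ and $\bP=\I-\U^*\U^{*\top}$. Since $\bP\bH=-\bP\U\G$ and $\U^\top\bH=0$, equation \eqref{upd} gives
\[
\bP\tilde{\U}=\bP\U(\I-\theta\G\D\G^\top)+\theta\bP\Del,\qquad \U^\top\tilde{\U}=\I+\theta\U^\top\Del .
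\]
By \eqref{geom}, the eigenvalues of $\theta\G\D\G^\top$ lie in $[3\gamma/2,1]$. The second identity shows that $\sigma_{\min}(\tilde{\U})\ge1-\theta\|\Del\|>0$. As $\U^+$ is an orthonormal basis for the span of $\tilde{\U}$, the distance $\delta^+=\|\bP\U^+\|$ satisfies
\[
(1-\theta\|\Del\|)\,\delta^+\le\|\bP\tilde{\U}\|\le(1-3\gamma/2)\,\delta+\theta\|\Del\| .
\]
Using $\delta^+\le1$, and then $\|\Del\|\le C\rho$ and \eqref{rho}, we obtain
\[
\delta^+\le(1-3\gamma/2)\,\delta+2\theta\|\Del\|\le(1-3\gamma/2)\,\delta+C\gamma(\eps_s\delta+\eps_v).
\]
The first claim follows because $C\eps_s\le Cc_0\le1/2$. The second follows from $\|\U\B-\X^*\|=\|\U\F-\bH\|\le C\nu+\delta$ and \eqref{rho}. \hfill$\square$

\subsection{Proof for the initialization, Theorem \ref{init}}
Take $\delta=1$ in the definitions of $\tau_k,\rho,\nu$. Apply Lemma~\ref{back} with $\X=\X^*$ and $J_k=\{i:y_{ki}^2\le\alpha\}$. This is allowed because $\alpha$ is a function of the $\bzeta_k$, and it gives $\X_0=\X^*\D+\W$.

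By Fact~\ref{typ}, the $\bzeta_k$ are all typical w.p. at least $1-n^{-10}/2$. Condition on such values. Since $\|\X^*\|_F^2\ge r/\kappa^2$,
\begin{equation}\label{alpha}
\alpha\ge\tfrac92\kappa^2\mu^2\big(\|\X^*\|_F^2/q+\sigma_v^2\big)\ge4\big(\mu^2r/q+\sigma_v^2\big)\ge4\omega_k^2\qquad\text{for all }k .
\end{equation}
Thus $J_k$ contains every $i$ with $|\zeta_{ki}|\le2$. It follows that $\frac12\le d_k\le\frac32$ and $\|\mathrm{Cov}(\w_k)\|\le\frac32\tau_k^2$.

Summing the covariances in Lemma~\ref{back} gives $\E\W\W^\top=\lambda_0\I-\X^*\D\X^{*\top}/p$ for a scalar $\lambda_0$. Therefore $\X_0\X_0^\top=\lambda_0\I+\bS+\Del_0$, where
\[
\bS=\X^*(\D^2-\D/p)\X^{*\top},\qquad
\Del_0=\W\D\X^{*\top}+\X^*\D\W^\top+(\W\W^\top-\E\W\W^\top).
\]
We have $\bP\bS=0$. Since $p\ge4$, the $r$-th largest eigenvalue of $\bS$ is at least $1/(8\kappa^2)$. By Lemma~\ref{conc} with $\M=\X^*\D$ and by \eqref{rho}, w.p. at least $1-n^{-10}/4$,
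\[
\|\Del_0\|\le C(\eps_s+\eps_v)/\kappa^2\le1/(16\kappa^2).
\]
We finish with the argument of Davis and Kahan \cite{DK}. The columns of $\U_0$ are top eigenvectors of $\bS+\Del_0$. So $(\bS+\Del_0)\U_0=\U_0\bm\Lambda$ for a diagonal $\bm\Lambda$, whose entries are at least $1/(16\kappa^2)$ by Weyl's inequality. Multiplying by $\bP$ gives $\bP\U_0=\bP\Del_0\U_0\bm\Lambda^{-1}$. Hence $\|\bP\U_0\|\le16\kappa^2\|\Del_0\|\le C_1(\eps_s+\eps_v)$. \hfill$\square$

\appendices
\section{Proof of Corollary \ref{main}}\label{appA}
Keep $\sigma_1^*=1$, and let $K'=K/(3C_T)$, a numerical constant that we may take as large as we wish. Dividing \eqref{ha} and \eqref{hb} by $2T+1\le3C_T\kappa^2L$ gives
\begin{equation}\label{small}
\eps_s^2\le\frac{\min(1,L/r)}{K'},\qquad \eps_v^2\le\frac{\eps^2}{K'r},\qquad \frac{q\sigma_v^2}{p}=\frac{\NSR}{\kappa^2p}\le\frac{\eps^2}{K'} .
\end{equation}
Together with the batch size condition, these imply \eqref{H}.

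Each iteration uses fresh batches, so Theorem~\ref{gd} applies conditionally on the past. By Theorem~\ref{init} and induction, w.p. at least $1-(T+1)n^{-10}$ both conclusions of Theorem~\ref{gd} hold at every iteration, and
\begin{equation}\label{rate}
\delta_t:=\SD(\U_t,\U^*)\le C_1\big((1-\gamma)^t\eps_s+\eps_v\big)\le C_1c_0\le\tfrac12,\qquad 0\le t\le T .
\end{equation}
Since $\gamma T\ge2L$ and $\gamma\le1/8$, we have $(1-\gamma)^{T-1}\le2\eps^2$. With $\eps\sqrt L\le1$ and \eqref{small}, this shows that $\delta_{T-1}$ and $\delta_T$ are at most $3C_1\eps/\sqrt{K'r}\le\eps$. The second conclusion of Theorem~\ref{gd} now gives
\[
\|\X_T-\X^*\|\le C_1(3C_1+1)\frac{\eps}{\sqrt{K'r}}+C_1\sigma_v\sqrt{q/p},
\]
which is at most $\eps$ by \eqref{small}. The matrix $\X_T-\X^*$ has rank at most $2r$, so for large $K'$,
\[
\|\X_T-\X^*\|_F\le\eps+C_1\sigma_v\sqrt{2qr/p}.
\]
This proves \eqref{concl}. Finally, $\sigma_v^2qr/p\le(q/n)\,r\eps_v^2$. This is at most $\eps^2/K'$ if $q\le n$, or if \eqref{ha} holds with $n+q$ in place of $n$. In either case the last term above is at most $0.4\,\eps$. \hfill$\square$

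\section{The last term in the Frobenius bound is necessary}\label{appB}
This appendix is not used in the proof above. Apply Lemma~\ref{ls}, which holds for every $\U$, to the last iteration. Since $s_k\ge\sigma_v$,
\[
\|\X_T-\X^*\|_F^2=\|\bH\|_F^2+\|\F\|_F^2\ge\sigma_v^2\sum_k\frac{\|\bxi_k\|^2}{\|\bchi_k\|^2}\ge\frac{\sigma_v^2qr}{3p}
\]
whenever all the $\bchi_k$ and the concatenation of the $\bxi_k$ are typical. Under \eqref{H}, this has probability at least $1-n^{-10}-Ce^{-cqr}$. So the last term in \eqref{concl} is sharp up to a constant.

For a counterexample to the unrestricted bound $1.4\,\eps\|\X^*\|$, take $\eps=0.1$, $n=r^2$, $q=r^4$, $q\sigma_v^2=r$, and $\X^*=\sqrt{r/q}\,\U^*[\I_r\ \cdots\ \I_r]$. Then $\kappa=\mu=\|\X^*\|=1$, $\NSR=r$, and $T$ is a constant. Whatever the constants in the hypotheses, \eqref{ha}, \eqref{hb}, the batch size condition and \eqref{H} all hold with $p=K''r$, for some $K''$ independent of $r$. Yet $\|\X_T-\X^*\|_F^2\ge r/(3K'')$ with probability tending to one as $r\to\infty$.
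\end{document}
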